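# A SHORT PROOF OF WANG'S THEOREM ON THE STRONG CONSISTENCY OF APPROXIMATE MAXIMUM LIKELIHOOD ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Wang (1985) proved that approximate maximum likelihood estimators (AMLEs) from i.i.d. observations are strongly consistent under the following conditions. The parameter space has a separable, first countable compactification, and on it the log likelihood ratio of θ to a suitable comparison parameter is locally dominated, semicontinuous in a specified sense, and of negative mean when θ is not the true value. We give a short, self-contained proof of this theorem at full strength, allowing dominance by blocks of observations whose length varies from point to point. The proof keeps Wald's covering argument but applies it to the visits of the estimator instead of to bounds on the likelihood. Its only limit theorems are monotone convergence and Kolmogorov's strong law. Decreasing densities and bounded increasing failure rates serve as illustrations.

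*Key words and phrases.* Maximum likelihood estimator, strong consistency, local dominance, decreasing density, increasing failure rate.

**1. Introduction.** The consistency proof of Wald (1949) has been adapted to increasingly general models, in particular by Kiefer and Wolfowitz (1956) and Perlman (1972). These authors compare a density $f_\theta$ with the true density $f_{\theta_0}$, and they need a local integrable upper bound for the logarithm of the ratio. For the class of decreasing densities, among others, there is no such bound. Wang (1985) overcame this by comparing $f_\theta$ with a density that moves with $\theta$, such as $(1-\varepsilon)f_{\theta_0}+\varepsilon f_\theta$. The main result, Theorem 3.1 of that paper, gives five assumptions under which every AMLE is strongly consistent. We refer to the paper as [W].

The proof in [W] passes through Lemma 2.1 and Theorem 2.2 there, and it quotes two theorems of Perlman (1972). One carries "dominance by zero" from small neighborhoods to a compact set. The other converts that property into a one-sided uniform strong law.

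Pfanzagl (1988) simplified the approach; see Chen (2017) for an account in the case of mixtures. Chafaï and Concordet (2007) simplified it further, and theirs is the simplest proof we know. It consists of a reformulation lemma, a separation lemma, a lemma giving a uniform bound away from $\theta_0$, and a local argument. As its authors point out, it is presented under stronger hypotheses than necessary. It takes the criterion to be finite and continuous, the comparison map to be continuous, the space to have a countable base, and the dominating function to involve one observation only. It therefore does not give the whole of Wang's theorem.

Our proof evaluates the likelihood ratio at the estimator $T_n$ from the start, and asks which sets $T_n$ visits only finitely often. Every $\theta\neq\theta_0$ has a neighborhood of this kind, and a finite union of such sets is obviously another. This has two consequences.

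First, no bound is needed that is uniform over the complement of a neighborhood of $\theta_0$. Lemma 2.1 of [W] and the three lemmas of Chafaï and Concordet are replaced by one inequality, (2.1) below, and the remark about unions. Perlman's theorem on compact sets also drops out, since the dominating functions of different neighborhoods are never combined.

Second, blocks of $k$ observations can be handled one neighborhood at a time, by the ordinary strong law. The standard device, which we recall from Perlman (1972), is to average over all $k$-subsets of the sample and use the reversed martingale convergence of $U$-statistics. Instead we place the leftover observations at the *beginning* of the sample, where they contribute a term that does not grow with $n$.

The shrinking neighborhoods and the finite cover are Wald's; see also van der Vaart (1998, Theorem 5.14). For $k=1$ our gain over the earlier proofs is the removal of their intermediate steps, and we claim no new principle. The comparison parameter is Wang's idea, and the use of a single comparison map is in Chafaï and Concordet (2007). Grouping observations goes back to Kiefer and Wolfowitz (1956). Blocks of lengths $k,\dots,2k-1$ also appear in Reverbel and Segers (2026), who impose conditions at each of these lengths and obtain a version of Wald's theorem with convergence in probability.

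Section 2 contains the one lemma we need, together with Theorem 2.2 of [W] as an immediate consequence. The main theorem is proved in Section 3, and Section 4 applies it to two families from [W].

**2. A sufficient condition based on dominance by zero.** Let $\Theta$ be a first countable topological space, and let $\{f_\theta:\theta\in\Theta\}$ be finite-valued probability densities with respect to a $\sigma$-finite measure $\mu$. The observations $X_1,X_2,\dots$ are i.i.d. with law $P_0$ and density $f_{\theta_0}$. Write $E$ for expectation and $L_n(\theta)=\prod_{i=1}^n f_\theta(X_i)$.

Estimators $T_n=T_n(X_1,\dots,X_n)$ take values in $\Theta$ and need not be measurable. "Almost surely" (a.s.) means outside a measurable null set, that is, with inner probability one.

DEFINITION 2.1. The sequence $\{T_n\}$ is an *AMLE* if, for every $\theta_0$,
$$n^{-1}\log\bigl[\sup\nolimits_\Theta L_n(\theta)/L_n(T_n)\bigr]\to0\quad\text{a.s.}$$
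It is *strongly consistent* if, for every $\theta_0$, $T_n\to\theta_0$ a.s.

The definition in [W] omits the factor $n^{-1}$, so every AMLE in that sense is one in ours.

Fix $\theta_0$. Given a *comparison map* $\theta\mapsto\theta'$ of $\Theta$ into itself, put
$$g(x,\theta)=\log[f_\theta(x)/f_{\theta'}(x)]\in[-\infty,\infty].$$
Any convention for $0/0$ that leaves $g(\cdot,\theta)$ measurable may be used. A sum containing the term $-\infty$ is taken to be $-\infty$.

Let $\{T_n\}$ be an AMLE. Since $L_n(\theta_0)>0$ a.s., we have $L_n(T_n)>0$ for large $n$, and then none of $g(X_1,T_n),\dots,g(X_n,T_n)$ equals $-\infty$. Since $L_n(T_n')\le\sup_\Theta L_n$,
$$\liminf_n\ \frac1n\sum_{i=1}^n g(X_i,T_n)\ \ge\ 0\quad\text{a.s.}\tag{2.1}$$
Nothing else about $T_n$ will be used.

DEFINITION 2.2 (after Perlman, 1972). The function $g$ is *dominated* on a set $\Gamma$ if there are an integer $k\ge1$ and a measurable function $s$, with $E\,s^+(X_1,\dots,X_k)<\infty$, such that outside a $P_0^k$-null set
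$$\sum_{i=1}^k g(x_i,\theta)\le s(x_1,\dots,x_k)\quad\text{for all }\theta\in\Gamma.$$
It is *dominated by zero* on $\Gamma$ if $k$ and $s$ can be chosen so that also $Es<0$.

We use Kolmogorov's strong law in the following form: averages of i.i.d. variables with integrable positive part converge a.s. to their mean, which may be $-\infty$.

LEMMA 2.1. *If $g$ is dominated by zero on $\Gamma$, then an AMLE a.s. lies in $\Gamma$ for only finitely many $n$.*

PROOF. Every $n\ge k$ has the form $l+qk$ with $k\le l<2k$ and $q\ge0$. It is therefore enough to fix $l$ and let $q\to\infty$. Let $M$ be the largest value of $s$ over the $k$-element subsamples of $X_1,\dots,X_l$. Then $M<\infty$ a.s., and $M$ does not depend on $q$. Cut $X_{l+1},X_{l+2},\dots$ into consecutive blocks $B_1,B_2,\dots$ of length $k$.

The mean of $l$ numbers is at most the mean of the $k$ largest of them. Hence a.s., whenever $n=l+qk$ is large and $T_n\in\Gamma$,
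$$\sum_{i=1}^n g(X_i,T_n)\ \le\ \frac lk\,M+\sum_{j=1}^q s(B_j).$$
The blocks are i.i.d., so the right side divided by $n$ has upper limit at most $Es/k<0$ a.s. By (2.1), the inequality can hold for only finitely many $q$. □

When $k=1$, the proof amounts to comparing (2.1) with $\sum_i g(X_i,T_n)\le\sum_i s(X_i)$.

THEOREM 2.1. *Suppose that for every $\theta_0$ and every member $V$ of a countable neighborhood base at $\theta_0$, some comparison map makes $g$ dominated by zero on $\Theta\setminus V$. Then every AMLE is strongly consistent.*

PROOF. Apply Lemma 2.1 to each of the countably many sets $\Theta\setminus V$. □

This contains Theorem 2.2 of [W], whose comparison maps may be extended to $V$ in any way.

**3. Consistency under regularity conditions.** We begin with the condition on the parameter space.

ASSUMPTION 1. $\Theta$ is a topological subspace of a compact, separable, first countable space $\overline\Theta$.

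Let nonnegative measurable functions $f_\theta$ be given also for $\theta\in\overline\Theta\setminus\Theta$. For each $\theta_0\in\Theta$, we require a map $\theta\mapsto\theta'$ of $\overline\Theta$ into itself, carrying $\Theta$ into $\Theta$, for which $g(x,\theta)=\log[f_\theta(x)/f_{\theta'}(x)]$ has the following properties.

ASSUMPTION 2. Each $\theta\ne\theta_0$ in $\overline\Theta$ has a neighborhood on which $g$ is dominated. The block length $k$ may depend on $\theta$.

ASSUMPTION 3. For each $\theta\neq\theta_0$ in $\overline\Theta$, we have $-\infty\le E\,g(X_1,\theta)<0$.

ASSUMPTION 4. For $x$ outside one $P_0$-null set, $g(x,\cdot)$ is lower semicontinuous on $\overline\Theta$.

ASSUMPTION 5. For each $\theta\ne\theta_0$ in $\overline\Theta$, the function $g(x,\cdot)$ is upper semicontinuous at $\theta$ for $x$ outside a $P_0$-null set, which may depend on $\theta$.

Assumptions 1–5 of [W] provide a sequence of maps $\theta_r$, $r\ge1$, taking values in shrinking neighborhoods of $\theta_0$. Any one of these maps satisfies the assumptions above. The following statement therefore contains Theorem 3.1 of [W].

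THEOREM 3.1. *If Assumptions 1–5 hold, every AMLE is strongly consistent.*

PROOF. Let $D$ be a countable dense subset of $\overline\Theta$, and fix $\theta^*\neq\theta_0$. Choose a base $U_1\supset U_2\supset\cdots$ of open neighborhoods of $\theta^*$ such that $g$ is dominated on $U_1$, say by $s$ with block length $k$. For $\mathbf x=(x_1,\dots,x_k)$, put
$$G(\mathbf x,\theta)=\sum_{i=1}^k g(x_i,\theta),\qquad s_h(\mathbf x)=\sup_{\theta\in U_h\cap D}G(\mathbf x,\theta).$$
The functions $s_h$ are measurable, decrease with $h$, and are at most $s$ almost everywhere.

For almost every $\mathbf x$, Assumption 4 makes $G(\mathbf x,\cdot)$ lower semicontinuous, so that $s_h(\mathbf x)$ bounds it on all of $U_h$. For almost every $\mathbf x$, each $g(x_i,\theta^*)<\infty$ by Assumption 3, and Assumption 5 then gives $\lim_h s_h(\mathbf x)\le G(\mathbf x,\theta^*)$. By monotone convergence,
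$$\lim_h E s_h\ \le\ k\,E\,g(X_1,\theta^*)\ <\ 0 .$$
Thus $g$ is dominated by zero on some $U_h$. By Lemma 2.1, $T_n$ a.s. visits this neighborhood of $\theta^*$ only finitely often.

Now let $V$ be an open neighborhood of $\theta_0$. Finitely many of the neighborhoods just found cover the compact set $\overline\Theta\setminus V$, so a.s. $T_n\in V$ for all large $n$. Letting $V$ run through a countable base at $\theta_0$ gives $T_n\to\theta_0$ a.s. □

REMARK. The likelihood enters only through (2.1). The same proof thus applies to approximate maximizers of $\sum_i m(\theta,X_i)$ for a real-valued criterion $m$, with $g(x,\theta)=m(\theta,x)-m(\theta',x)$. In this form it also gives Theorem 2.1 of Chafaï and Concordet (2007).

**4. Applications to two nonparametric families.** This section is not needed for the main proof. It shows that the examples also shorten, because $\theta'$ need not be close to $\theta_0$. We may always take the midpoint $\theta'=(\theta+\theta_0)/2$, and Lemmas 4.3 and 4.6(a) of [W] are not required. The concavity arguments follow [W] and Pfanzagl (1988).

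The sample space is $(0,\infty)$ with Lebesgue measure, and $f_0$ is the true density. Suppose that $f\ge0$, that $\int f\le1$, and that $f$ is not a.e. equal to $f_0$. The inequality $\log t\le2(\sqrt t-1)$ gives
$$E\log(f/f_0)\ \le\ 2\int\sqrt{ff_0}-2\ \le\ -\int\bigl(\sqrt f-\sqrt{f_0}\bigr)^2\ <\ 0.\tag{4.1}$$

As in [W], a sequence of monotone functions is said to converge if it converges at each continuity point of the limit. On the classes below this is the same as convergence in $L^1$ on compact subintervals, so it is metrizable.

4.1 *Concave distributions.* Let $\overline\Theta$ be the set of nonincreasing, right continuous functions $f\ge0$ on $(0,\infty)$ with $\int f\le1$.

THEOREM 4.1. *If $\Theta$ is a convex set of probability densities in $\overline\Theta$, every AMLE in $\Theta$ is strongly consistent.*

PROOF. Every $f\in\overline\Theta$ satisfies $f(x)\le1/x$. Helly's selection theorem and Fatou's lemma therefore show that $\overline\Theta$ is a compact metrizable space, which gives Assumption 1. Take $f'=(f+f_0)/2$. On the set $\{f_0>0\}$, which has probability one,
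$$g=\log\frac{2f}{f+f_0}\ \le\ \min\Bigl\{\log2,\ \tfrac12\log\frac f{f_0}\Bigr\},$$
the second bound coming from $f+f_0\ge2\sqrt{ff_0}$. With (4.1), this gives Assumptions 2 and 3.

On the same set, $g(x,f)$ is a continuous increasing function of the number $f(x)$. The map $f\mapsto f(x)$ is lower semicontinuous for every $x$. Indeed, if $f_n\to f$, then $\liminf f_n(x)\ge f(y)$ at each continuity point $y>x$ of $f$, and we may let $y\downarrow x$. The map is continuous at $f$ unless $x$ is one of the countably many jumps of $f$. Assumptions 4 and 5 follow. □

This covers the class of all decreasing densities. It also covers the densities with decreasing failure rate, which form a convex set by Barlow, Marshall and Proschan (1963). These are Theorems 4.1 and 4.2 of [W].

4.2 *Bounded increasing failure rates.* Fix $0<C<\infty$. Let $\overline\Theta$ be the set of nondecreasing, left continuous functions $\gamma:(0,\infty)\to[0,C]$, and let $\Theta=\overline\Theta\setminus\{0\}$. Put $H_\gamma(x)=\int_0^x\gamma$ and $f_\gamma=\gamma e^{-H_\gamma}$. The next result is Theorem 4.3 of [W].

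THEOREM 4.2. *Every AMLE in this family $\Theta$ is strongly consistent.*

PROOF. Helly's theorem gives Assumption 1. Take $\gamma'=(\gamma+\gamma_0)/2$. On the set $\{\gamma_0>0\}$, which has probability one,
$$g=\log\frac{2\gamma}{\gamma+\gamma_0}+\frac{H_{\gamma_0}-H_\gamma}2\ \le\ \min\Bigl\{\log2+\tfrac12H_{\gamma_0},\ \tfrac12\log\frac{f_\gamma}{f_0}\Bigr\}.$$
The variable $H_{\gamma_0}(X_1)$ is standard exponential, so Assumption 2 holds. The relation $\int_0^xf_\gamma=1-e^{-H_\gamma(x)}$ shows that $\int f_\gamma\le1$ and that $f_\gamma$ determines $\gamma$. Hence (4.1) gives Assumption 3.

By bounded convergence, $H_\gamma(x)$ is continuous in $\gamma$. The first term of $g$ is treated as in Theorem 4.1, with $y\uparrow x$ in place of $y\downarrow x$. This gives Assumptions 4 and 5. □

**5. Conclusion.** Wang's theorem follows from three facts. An AMLE eventually avoids any set on which the log likelihood ratio is dominated by zero. Under Assumptions 1–5, every parameter other than the true one has such a neighborhood. Finitely many of these neighborhoods cover the complement of any open neighborhood of the true parameter. Proving the facts in this order removes the uniform laws and auxiliary lemmas of the earlier treatments, with no added assumption of metrizability, continuity, a common block length, or measurability of the estimator.
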